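# Optimal Sequential Detection via Lempel-Ziv Codelengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential testing of the uniform distribution on a finite alphabet against an unknown memoryless source, when the detector observes the running codelength of the LZ78 encoder. Tests of this kind are slower than those built on the Krichevsky-Trofimov code, and the gap has been attributed to the redundancy of LZ78. We ask whether any processing of the codelengths can close it, and show that none can. For a source at divergence $D$ from the null, we determine the information in the first $n$ codelengths up to a factor $1+o(1)$. It is of order $nD\min(1,D\log n)$, whereas the samples carry $nD$. This yields the exact first-order optimal delay at false alarm level $\alpha$, uniformly down to weak signals, and we give one test that attains it. For weak signals the delay is of order $|\log\alpha|/(D^2\log(|\log\alpha|/D))$. The usual delay $|\log\alpha|/D$ is attainable if and only if $D\log|\log\alpha|\to\infty$. The results extend to a network of nodes.

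## I. Introduction

A universal source code gives a simple test of a known distribution against an unknown one: the null is rejected when the data compress better than it allows. Ziv used the LZ78 code [1] in this way to obtain tests with optimal error exponents ([2], surveyed in [3]). The idea is also used to test random number generators [4], [5]. The LZ78 phrase count was part of the original NIST suite [6], and tests based on its null distribution are given in [7], [8].

Asymptotically optimal one-sided sequential tests based on universal codes were obtained in [9]. Sreedharan and Sharma [10] developed two-sided and decentralized versions for spectrum sensing. They compared a test based on LZ78, called LZSLRT, with one based on the Krichevsky-Trofimov (KT) code [11]. They added a correction for the redundancy of LZ78 to the statistic. The KT test was still often much better, and they attributed this to its smaller redundancy. A predictable excess in the codelength can, however, be subtracted. It is therefore natural to ask how well LZ78 could do with the best possible correction.

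The parsing of a fixed memoryless source is well understood. The redundancy is of order $n/\log n$ [12], [13]. The variance and asymptotic normality of the phrase count are obtained in [14]–[16]. The number of phrases of each length is studied in [17], [18] for unbiased sources and in [19] for biased ones. These results treat particular statistics of a fixed source. They neither cover sources approaching the null nor limit what other functions of the codelengths can achieve. The optimality results in [2], [9] also hold the alternative fixed, and in that limit LZ78 shows no first-order loss.

In this paper we find the best first-order delay among all tests based on LZ78 codelengths, with the alternative free to vary with the error level. To our knowledge this problem has not been studied before. Section II gives the model. Section III computes the information in the codelengths. Section IV presents the test and proves its optimality. Section V compares it with KT and the SPRT. Section VI treats several nodes, and Section VII concludes. Proofs are in the appendices.

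## II. Model for a Single Node

The observations $X_1,X_2,\ldots$ are i.i.d. on an alphabet of fixed size $q\ge2$. Under $H_0$ their law $P_0$ is uniform. Under $H_1$ it is an unknown $P_1\ne P_0$, and $D=D(P_1\|P_0)$. Continuous observations fit this model after quantization into cells of equal null probability. Since $\log P_0(X_1^n)$ is deterministic, all the evidence in the statistic of [10] comes from the code. Logarithms are natural unless a base is shown.

LZ78 cuts the input into phrases, each being the shortest word that is not yet a phrase. Let $d_i$ be the length of phrase $i$, and let $M_n$ be the number of phrases completed by time $n$. The codelength is

$$L_n=\sum_{i\le M_n}\lceil\log_2(iq)\rceil .$$

Thus observing $L_1,\ldots,L_n$ amounts to observing where the phrases end. Charging also for the unfinished phrase only delays this information by one sample.

A *codelength test* consists of a stopping time $N$ and a decision, both based on $(L_n)$ and possibly on independent randomization. LZSLRT is a codelength test for every choice of deterministic correction term, drift and thresholds. We write $P_{FA}$ and $P_{MD}$ for the false alarm and miss probabilities.

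In all limits $P_1$ may vary with $n$ or $\alpha$. The letters $c,C$ denote positive constants that do not depend on $P_1$, $n$ or $\alpha$, and $\asymp$ denotes equality up to such constants.

| Notation | Meaning |
|---|---|
| $m=n/\log_q n$ | Nominal number of phrases at time $n$ |
| $s=2D\log_q n$ | Nominal variance of the log likelihood ratio of one phrase |
| $\ell_n$ | Log likelihood ratio of $(L_1,\ldots,L_n)$ |
| $I_n=E_1[\ell_n]$ | Information in the codelengths |
| $\kappa(D)$ | $\log\log(16+1/D)$ |
| $V_0,V_1,\ldots$ | Independent exponential variables of mean one |

*Table I. Notation.*

## III. Information in the Codelengths

Let $U=\sum_{r\ge0}q^{-r}V_r$ and let $g$ be its density. For $q=2$, $g$ is the limiting profile function of [17], [18]. Let $Z$ be an independent standard normal variable. For $s,t>0$ put

$$d^{\pm}=\left\lceil\log_q\frac{t\,e^{\sqrt s Z\pm s/2}}{U}\right\rceil,\qquad \Psi_s(t)=D\big(\mathrm{law}(d^+)\,\|\,\mathrm{law}(d^-)\big).$$

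With $m$ and $s$ as in Table I and $n\ge2$, define

$$K_n=K_n(D)=\int_0^m\Psi_s(t)\,dt. \tag{1}$$

The following informal picture explains this definition.

1. A word $u$ enters the dictionary at about phrase number $U/P_1(u)$. Hence a string whose first $\log_q t$ letters have log likelihood ratio $Y$, parsed as phrase number $t$, is cut after about $\lceil\log_q(te^Y/U)\rceil$ letters.
2. The detector compares the actual phrase length with the length that a uniform string would receive from the same dictionary. In the two cases $Y$ is roughly $\mathcal N(\pm s/2,s)$.
3. The encoder therefore reports $Y$ only after adding the noise $-\log U$ and rounding. The noise has constant variance, so for small $s$ the divergence per phrase falls from $s/2$ to order $s^2$.

**Proposition 1.** *The function $\Psi$ is jointly continuous and $\Psi_s(qt)=\Psi_s(t)$. Moreover:*

*(a) $\max(0,\,s/2-C)<\Psi_s(t)<s/2$.*

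*(b) As $s\to0$, $\Psi_s(t)/s^2\to J(t)/2$ uniformly in $t$, where*
$$J(t)=\sum_{x\in tq^{\mathbb Z}}\frac{x^2g'(x)^2}{g(x)}$$
*is continuous and positive.*

*(c) $K_n\asymp nD\min(1,D\log n)$. As $n\to\infty$, uniformly in $D$ and $n\le n'\le2n$,*
$$c\Big(\frac{n'}n-1\Big)-o(1)\le\frac{K_{n'}}{K_n}-1\le C\Big(\frac{n'}n-1\Big)+o(1).$$

*Proof.* See Appendix A.

**Theorem 1.** *Let $n\to\infty$.*

*(a) If $n\ge D^{-3/2}$, then $I_n\le(1+o(1))K_n$.*

*(b) If $K_n\to\infty$, then $E_1|\ell_n/K_n-1|\to0$. In particular $I_n\sim K_n$.*

*Proof.* See Appendices B and C.

**Remark 1.** Part (a) also applies at fixed error levels. Suppose a codelength test has $P_{FA},P_{MD}\le0.1$ and $E_1[N]\le n/2$. It rejects $H_0$ by time $n$ with $P_1$-probability at least $0.4$, so Pinsker's inequality gives $I_n\ge0.18$. Hence $E_1[N]\ge c/(D^2\log(1/D))$ for all small $D$.

## IV. The Sequential Test

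Let $\nu_j(i)$ be the number of phrases of length $j$ among the first $i$, with $\nu_0(i)=1$. Exactly $q\nu_{j-1}(i)-\nu_j(i)$ words of length $j$ can be the next phrase. Under $H_0$ the conditional probability that $d_{i+1}=j$ is therefore

$$B_j(i)=q^{-j}\big(q\nu_{j-1}(i)-\nu_j(i)\big),$$

which the detector can compute. For continuous $f$ with compact support in $(0,\infty)$, and $f(0)=0$, define

$$S_M^f=\sum_{i=0}^{M-1}\Big[f(iq^{-d_{i+1}})-\log\sum_jB_j(i)e^{f(iq^{-j})}\Big],\qquad S_M^*=\sum_{i=1}^M\big[d_i\log q-\log(iq)\big].$$

Here $S^*$ is the statistic of LZSLRT without rounding, correction or drift. Under $H_0$, $e^{S^f}$ is a martingale. Also $e^{S^*}$ is a supermartingale, because phrase $i$ has $(q-1)i+1\le iq$ possible values.

We combine these by the method of mixtures [20]. Let $f_1,f_2,\ldots$ list the piecewise linear such $f$ with rational breakpoints and rational values there. Put

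$$W_n=\log\Big[\tfrac12\exp\big(S^*_{M_n}\big)+\sum_{k,r\ge1}\frac{2^{-k-1}}{r(r+1)}\exp\big(S_{M_n}^{2^{-r}f_k}\big)\Big],\qquad N^1=\inf\{n:W_n\ge|\log\alpha|\}.$$

Let $n^*(z,D)=\min\{n\ge2:K_n(D)\ge z\}$. As in [10], we control misses over the class $\mathcal C=\{P_1:D\ge\lambda\}$. For a constant $C_0$, set

$$N^0=n^*\big(C_0(|\log\alpha|+|\log\beta|+\kappa(\lambda)),\,\lambda\big).$$

The test stops at $N=\min(N^0,N^1)$ and decides $H_1$ if $N^1\le N^0$.

**Theorem 2.** *If $C_0$ is large enough, depending only on $q$, then $P_{FA}\le\alpha$, and $P_{MD}\le\beta$ for every $P_1\in\mathcal C$.*

*Proof.* See Appendix D.

**Theorem 3.** *Let $\alpha\to0$ and $n^*=n^*(|\log\alpha|,D)$.*

*(a) For any codelength tests with $P_{FA}\le\alpha$ and every $\eta>0$,*
$$P_1\big(\text{decide }H_1,\ N\le(1-\eta)n^*\big)\to0.$$
*Hence $E_1[N]\ge(1-o(1))n^*$ whenever $P_{MD}\to0$.*

*(b) If $P_1\in\mathcal C$ and $|\log\alpha|/\kappa(D)\to\infty$, the test above satisfies $E_1[N^p]\sim(n^*)^p$ for every $p>0$.*

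*Proof.* See Appendix D.

## V. Performance Comparison

The SPRT, which knows $P_1$, has first-order delay $|\log\alpha|/D$. So does the KT statistic without drift, provided $|\log\alpha|/\log(2+1/D)\to\infty$. This follows from its worst-case redundancy $O(\log n)$ and (9) below.

Table II evaluates $n^*$ by Proposition 1. A bar denotes the average over $t\in(0,m)$, with $m=n^*/\log_qn^*$.

| Limit of $2D\log_q\lvert\log\alpha\rvert$ | Optimal first-order delay from LZ78 codelengths |
|---|---|
| $0$ | $\dfrac{\lvert\log\alpha\rvert}{2\bar J\,D^2\log_q(\lvert\log\alpha\rvert/D^2)}$ |
| $s_0\in(0,\infty)$ | $\dfrac{s_0}{2\bar\Psi_{s_0}}\cdot\dfrac{\lvert\log\alpha\rvert}{D}$, where the first factor exceeds $1$ |
| $\infty$ | $\dfrac{\lvert\log\alpha\rvert}{D}$ |

*Table II. The three regimes.*

Thus LZ78 matches KT only when $\alpha$ is doubly exponentially small in $1/D$. Processing the codelengths does help: the redundancy, of order $n/\log n$, outweighs the gain $nD$ until $n$ is exponential in $1/D$, while $n^*$ is polynomial in $1/D$. The remaining loss comes from the randomness of the dictionary, and no correction removes it.

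**Example (Bernoulli observations).** Let $q=2$ and $P_1=\mathrm{Be}(1/2+\varepsilon)$, so that $D\sim2\varepsilon^2$. In the first regime the delay scales as $\varepsilon^{-4}$ up to a logarithm, against $\varepsilon^{-2}$ for KT. A similar fourth-power law is classical for tests based on spacings [21]. Numerically, the series for $g$ in [18] gives $J(t)\approx2.78$ at both $t=1$ and $t=\sqrt2$.

## VI. Decentralized Detection

Consider a fixed number $L$ of independent nodes. Each has a uniform null and runs LZ78, and node $l$ has divergence $D_l\ge0$. With $K_n(0)=0$, let

$$K_n^{tot}=\sum_lK_n(D_l),\qquad n_d^*=\min\{n\ge2:K_n^{tot}\ge|\log\alpha|\}.$$

Let $W_{n,l}$ be the statistic of Section IV at node $l$, and let $\gamma$ be the upper $\alpha$-quantile of the Gamma$(L,1)$ law. The fusion center declares $H_1$ at

$$N_d=\inf\Big\{n:\sum_l\max_{0\le n'\le n}W_{n',l}\ge\gamma\Big\}.$$

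**Theorem 4.** *Theorem 3(a) holds with $n_d^*$ for every test based on the $L$ codelength sequences. Also $P_0(N_d<\infty)\le\alpha$. If $|\log\alpha|/\kappa(\max_lD_l)\to\infty$, then $E_1[N_d^p]\sim(n_d^*)^p$ for every $p>0$.*

*Proof.* See Appendix E.

**Remark 2.** The upper bound assumes noiseless links. The lower bound also covers noisy links, and so the LZSLRT-SPRT of [10], because channel noise is independent randomization. For weak signals $K_n^{tot}\sim2\bar Jn\log_qn\sum_lD_l^2$, so the nodes pool their squared divergences.

## VII. Conclusions

We have found the first-order optimal delay of sequential tests based on LZ78 codelengths, and a test that attains it. The codelengths retain a fraction of order $\min(1,D\log n)$ of the evidence, so for weak signals the gap to KT survives every correction for redundancy. Our results concern a uniform null, a fixed alphabet and memoryless alternatives. We have not optimized the sample size under $H_0$.

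## Appendix A. Proof of Proposition 1

Put $\Gamma(x)=x+1/x$ and $\phi(a,b)=a\log(a/b)-a+b$. Note that $\Gamma(xe^y)\le e^{|y|}\Gamma(x)$ and $0\le\phi(a,b)\le(a-b)^2/b$. Let

$$c_r^0=\frac1{q^r-1},\qquad Q=\prod_{r\ge1}(1-q^{-r}),\qquad F(y)=\Pr\Big(\sum_{r\ge1}c_r^0V_r\le y\Big).$$

Write $U=V_0+U'/q$, where $U'$ is a copy of $U$. Then $g(x)=E[e^{U'/q-x};\,U'/q\le x]$. This equals $\Pr(U'/q\le x<U)$, and it can also be evaluated by exponential tilting. Hence

$$g(x)=\Pr(x\le U<qx)=e^{-x}F(x)/Q. \tag{2}$$

In particular $g$ is continuously differentiable and $g\le1$. Since $F(x)\le\prod_{r\le3}(q^rx)$, also $g\le C\Gamma^{-3}$.

**Lemma 1.** *We have $\log F(y)\ge-C(1+\log^2y)$. If $0<\delta\le1/4$, $|\log(y'/y)|\le\delta$ and $|\log(c_r/c_r^0)|\le\delta r$ for all $r\ge1$, then*
$$\Big|\log\Pr\Big(\sum_{r\ge1}c_rV_r\le y'\Big)-\log F(y)\Big|\le C\delta(1+\log^2y).$$

*Proof.* Let $\Phi(z)=\log\Pr(\sum_re^{z_r}V_r\le1)$. The variables $\log V_r$ have log-concave densities, and the constraint is jointly convex in them and $z$. Marginals of log-concave functions are log-concave [22]. Applying this to finite sums and taking the limit shows that $\Phi$ is concave.

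Let $z_r=\log(c_r^0/y)$ and $|v_r|\le r/2$. Then $e^{z_r+v_r}\le2(0.83)^r/y$. The constraint at $z+v$ thus holds if $V_r\le y(1.1)^r/30$ for every $r$. Multiplying these probabilities gives $\Phi(z+v)\ge-C(1+\log^2y)$.

Since $\Phi$ is concave and nonpositive,

$$|\Phi(z+\theta v)-\Phi(z)|\le\theta\max_\pm|\Phi(z\pm v)|,\qquad0\le\theta\le1.$$

Take $\theta=4\delta$ and choose $v$ so that $z_r+\theta v_r=\log(c_r/y')$. ∎

By (2) and Lemma 1, $g>0$, the function $\log g(e^z)$ is concave, and $|xg'(x)/g(x)|\le C\Gamma(x)$. Therefore

$$|\log g(xe^y)-\log g(x)|\le C|y|e^{|y|}\Gamma(x). \tag{3}$$

For $s>0$ let $Y_s=\sqrt sZ-s/2$ and

$$g_s(x)=E[g(xe^{Y_s})],\qquad h_s(x)=\frac{E[(e^{Y_s}-1)g(xe^{Y_s})]}s,\qquad\psi_s=\frac{\phi(g_s+sh_s,g_s)}{s^2}.$$

For $s=0$ let $g_0=g$, $h_0(x)=xg'(x)$ and $\psi_0=h_0^2/(2g)$.

**Lemma 2.** *Let $s>0$ be bounded and $x>0$. Suppose the random pair $(Y,\pi)$ satisfies $Ee^Y=1$, $Ee^{\theta Y}\le e^{Cs(\theta^2+|\theta|)}$ for all real $\theta$, and*
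$$0<\pi\le\min\big(1,C\Gamma(xe^Y)^{-3}\big),\qquad|\log\pi-\log g(xe^Y)|\le\delta\,\Gamma(xe^Y).$$
*Put $a=E[e^Y\pi]$ and $b=E\pi$.*

*(a) $(a-b)^2/b\le Cs(s+\delta^2)/\Gamma(x)$.*

*(b) Suppose $s\to s_0\ge0$, $x\to x_0>0$, $\delta/\sqrt s\to0$, and $(Y+s/2)/\sqrt s\to Z$ in distribution. Then*
$$b\to g_{s_0}(x_0),\qquad(a-b)/s\to h_{s_0}(x_0),\qquad\phi(a,b)/s^2\to\psi_{s_0}(x_0).$$

*Proof.* The assumptions give $\|e^{|Y|}\|_p\le C_p$ and $\|Ye^{|Y|}\|_p\le C_p\sqrt s$ for every $p$.

(a) Let $\pi'$ be a copy of $\pi$ independent of $(Y,\pi)$. Then $a-b=E[(e^Y-1)(\pi-\pi')]$, and $|\pi-\pi'|\le(\pi+\pi')|\log(\pi/\pi')|$. The Cauchy-Schwarz and Hölder inequalities give

$$(a-b)^2\le2b\,E\big[(e^Y-1)^2(\pi+\pi')\log^2(\pi/\pi')\big]\le Cb\,\|e^Y-1\|_6^2\,\|\pi\|_3\,\Big\|\log\frac\pi{g(x)}\Big\|_6^2.$$

By (3), the last three factors are at most $Cs$, $C\Gamma(x)^{-3}$ and $C(s+\delta^2)\Gamma(x)^2$.

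(b) Numbers in $(0,1]$ differ by no more than their logarithms. Replacing $\pi$ by $g(xe^Y)$ therefore changes $b$ by $O(\delta)$ and $a-b$ by $O(\delta\sqrt s)=o(s)$. After this replacement,

$$\frac{a-b}s=E\Big[\frac{e^Y-1}{\sqrt s}\cdot\frac{g(xe^Y)-g(x)}{\sqrt s}\Big].$$

Both factors are bounded in every $L^p$, so convergence in distribution gives the first two limits. The third follows from them. ∎

By (2) and a Gaussian change of measure, $\Pr(d^-=j)=g_s(tq^{-j})$ and $\Pr(d^+=j)=(g_s+sh_s)(tq^{-j})$. Thus

$$\Psi_s(t)=s^2\sum_{j\in\mathbb Z}\psi_s(tq^{-j}). \tag{4}$$

Apply Lemma 2 with $Y=Y_s$, $\pi=g(xe^Y)$ and $\delta=0$. It shows that $\psi$ is continuous on $[0,\infty)\times(0,\infty)$ and that $\psi_s\le C/\Gamma$ for bounded $s$. This proves continuity, periodicity and the limit in (b). Also $J>0$, because the concavity of $\log g(e^z)$ forces $g'<0$ at large arguments.

For (a), the variables $d^\pm$ are the outputs of one channel with inputs $\mathcal N(\pm s/2,s)$. Data processing gives $\Psi_s\le s/2$. The inequality is strict because $g>0$, so the output does not determine the input. Since $Ed^+>Ed^-$, we have $\Psi_s>0$. The variational formula for divergence gives

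$$\Psi_s(t)\ge E[d^+\log q]-\log E[q^{d^-}]\ge s/2-E\log U-\log(qE[1/U]).$$

For (c), parts (a) and (b) show that $\Psi_s(t)/\min(s,s^2)$ extends to a positive continuous function on $[0,\infty]\times[1,q]$. Hence $K_n\asymp m\min(s,s^2)$, where $ms=2nD$. Replacing $n$ by $n'$ multiplies $s$, and hence $\Psi_s$, by $1+o(1)$. It multiplies $m$ by $(1+o(1))n'/n$. The last claim now follows from (1). ∎

## Appendix B. Proof of Theorem 1(a)

By passing to subsequences we may assume $s\to s_0\in[0,\infty]$. If $s_0=\infty$, then $I_n\le nD\sim K_n$. Assume from now on that $s_0<\infty$. Then $D\to0$, and by Pinsker's inequality

$$\epsilon:=\max_a|\log(qP_1(a))|\le C\sqrt D.$$

We use the standard digital search tree description of the phrases [14]. Let $\xi_1,\xi_2,\ldots$ be independent infinite strings with i.i.d. letters from $P_1$. The tree $\mathcal T_0$ contains only the empty word. Phrase $i$ is the shortest prefix of $\xi_i$ outside $\mathcal T_{i-1}$, and adding it gives $\mathcal T_i$. The frontier $\partial\mathcal T_i$ consists of the words outside $\mathcal T_i$ whose parent is inside. Put

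$$\pi_u(i)=P_1(u\in\partial\mathcal T_i),\qquad A_j(i)=\sum_{u\in\partial\mathcal T_i,\ |u|=j}P_1(u).$$

The same sum with $P_0(u)$ is $B_j(i)$. Write $a_j=E_1A_j(i)$, $b_j=E_1B_j(i)$ and $x=iq^{-j}$.

Call level $j$ *central* if $\Gamma(x)\le i^{1/10}$. At a central level $0.9\log_qi\le j\le1.1\log_qi$, and $e^{\epsilon j}\le i^{1/100}$ once $D$ is small.

**Lemma 3.** *Let $D$ be small, $i\ge i_0$ for a constant $i_0$, and $y=iP_1(u)$. Then $\pi_u(i)\le C\Gamma(y)^{-11}$. If $|u|$ is central, then*
$$|\log\pi_u(i)-\log g(y)|\le C(\sqrt D+i^{-1/2})\Gamma(y).$$

*Proof.* Let $j=|u|$ and $\rho=P_1(u)$. Let $\sigma_r$ be the probability of the last $r$ letters of $u$, so that $|\log(q^r\sigma_r)|\le\epsilon r$. Once its parent is present, a word enters with the next string that begins with it. The parent of $u$ thus enters at time $T=\sum_{1\le r<j}G_r$, where the $G_r$ are independent geometric variables with success probabilities $\rho/\sigma_r$. Exponential tilting gives

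$$\pi_u(i)=E[(1-\rho)^{i-T};\,T\le i]=\frac{(1-\rho)^i}{\prod_{1\le r<j}(1-\sigma_r)}\Pr(\widetilde T\le i), \tag{5}$$

where

$$\widetilde T=\sum_{1\le r<j}\lceil V_r/\mu_r\rceil,\qquad\mu_r=\log\frac{1-\rho}{1-\rho/\sigma_r}.$$

In particular $\pi_u(i)\le Ce^{-y}$. If $y\le1$, then $j>11$ and $\pi_u(i)\le\prod_{r\le11}\Pr(G_r\le i)\le Cy^{11}$. This proves the first claim.

Now let $j$ be central, so that $\Gamma(y)\le i^{1/8}$. Put $c_r=\sigma_r/(1-\sigma_r)$ for $r<j$ and $c_r=c_r^0$ otherwise. Then $|\log(c_r/c_r^0)|\le C\epsilon r$. From $\mu_r=\int_\rho^{\rho/\sigma_r}dz/(1-z)$ we get $|1/\mu_r-c_r/\rho|\le C$. Hence

$$\Big|\widetilde T-\rho^{-1}\sum_{r\ge1}c_rV_r\Big|\le j+C\sum_{1\le r<j}V_r+2i^{1/100}\sum_{r\ge j}2^{j-r}V_r.$$

The right side exceeds $\sqrt i$ with probability at most $\exp(-i^{1/4})$. Up to this additive error, $\Pr(\widetilde T\le i)$ lies between the two numbers $\Pr(\sum_rc_rV_r\le y(1\pm i^{-1/2}))$. By Lemma 1 both are at least $\exp(-C\log^2i)$, so the relative error is $O(1/i)$. The same lemma puts their logarithms within $C(\epsilon+i^{-1/2})\Gamma(y)$ of $\log F(y)$.

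Finally, the logarithm of the fraction in (5) is $-y-\log Q+O(y^2/i+\epsilon+q^{-j})$. Comparing with (2) finishes the proof. ∎

The next lemma uses a coupling familiar from internal aggregation models [23].

**Lemma 4.** *For $l\le i$, let $\mathcal T_i^{(l)}$ be the tree built from $\xi_1,\ldots,\xi_i$ with $\xi_l$ omitted.*

*(a) $\mathcal T_i$ is $\mathcal T_i^{(l)}$ together with one leaf $w_i^{(l)}$, which has phrase $l$ as a prefix. The string $\xi_{i+1}$ gives both trees the same phrase unless it begins with $w_i^{(l)}$. In that case the two phrases are $w_i^{(l)}$ and its child $w_{i+1}^{(l)}$.*

*(b) Let $\Sigma=q^{-j}\sum_{u\in\partial\mathcal T_i,\,|u|=j}\chi(u)$, where $\chi$ is deterministic and $|\chi|\le1$. Then*
$$\mathrm{Var}\,\Sigma\le v_j:=Cb_jq^{-j}(j+xe^{\epsilon j}).$$

*Proof.* (a) For $i=l$ the extra leaf is phrase $l$. A later string that avoids the extra leaf exits both trees at the same word. A string that reaches it adds this leaf to the smaller tree and one of its children to the larger. The claim follows by induction.

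(b) Let $\Sigma^{(l)}$ be the same sum for $\mathcal T_i^{(l)}$. It does not depend on $\xi_l$, so the Efron-Stein inequality [24] gives

$$\mathrm{Var}\,\Sigma\le\sum_lE_1(\Sigma-\Sigma^{(l)})^2\le q^{2-2j}\,E_1\#\{l:|w_i^{(l)}|\in\{j-1,j\}\}.$$

A leaf of length $j-1$ has $j-1$ nonempty prefixes, so it equals $w_i^{(l)}$ for at most $j-1$ values of $l$. There are at most $q^{j-1}B_j(i)$ such leaves.

For length $j$, note that $\mathcal T_i^{(l)}$ has the law of $\mathcal T_{i-1}$. Therefore

$$P_1(w_i^{(l)}=u)=P_1(u\in\mathcal T_i)-P_1(u\in\mathcal T_{i-1})=P_1(u)\pi_u(i-1)\le CP_1(u)\pi_u(i),$$

where we used $\pi_u(i)\ge(1-P_1(u))\pi_u(i-1)$. Summing over $l$ and $|u|=j$ gives at most $Cie^{\epsilon j}b_j$. ∎

Given $d_1,\ldots,d_i$, the law of $d_{i+1}$ is $B(i)$ under $H_0$. Under $H_1$ it is the conditional mean of $A(i)$.

Any $m'$ distinct nonempty words have total length at least $m'\log_qm'-3m'$. So for some deterministic $m'\sim m$ we have $M_n\le m'$, and $d_1,\ldots,d_{m'}$ determine $L_1,\ldots,L_n$. The chain rule and convexity give

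$$I_n\le\sum_{i<m'}\sum_jE_1\phi(A_j(i),B_j(i)). \tag{6}$$

The likelihood ratios of words of length $j$ lie in $[e^{-\epsilon j},e^{\epsilon j}]$, an interval of length at most $\omega_j=2\epsilon je^{\epsilon j}$. Hence $E_1\phi(A_j,B_j)\le\omega_j^2b_j$. The terms of (6) with $i<i_0$ thus total $O(D)$.

At a noncentral level $q^j\le\Gamma(x)^{11}$, so Lemma 3 gives

$$\omega_j^2b_j\le CDj^2e^{13\epsilon j}\Gamma(x)^{-11}\le CD\,\Gamma(x)^{-10}.$$

For each $i$ these levels contribute at most $CD/i$.

At a central level put $r_j=a_j/b_j\in[e^{-\epsilon j},e^{\epsilon j}]$. Then

$$E_1\phi(A_j,B_j)=\phi(a_j,b_j)+E_1\phi(A_j,r_jB_j).$$

We can write $A_j-r_jB_j=\omega_j\Sigma$, where $\Sigma$ is as in Lemma 4, $E_1\Sigma=0$ and $|\Sigma|\le B_j$. Split according to whether $B_j\ge b_j/2$. Lemma 4 applies also to $B_j$, so Chebyshev's inequality gives

$$E_1[\Sigma^2/B_j]\le\frac{2v_j}{b_j}+\frac{b_j}2\cdot\frac{4v_j}{b_j^2}=\frac{4v_j}{b_j}.$$

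It follows that $E_1\phi(A_j,r_jB_j)\le CDj^3e^{4\epsilon j}\Gamma(x)^2/i$. The sum over central levels is at most $CDi^{-3/4}$. Thus

$$I_n\le\sum_{i_0\le i<m'}\ \sum_{j\text{ central}}\phi(a_j,b_j)+CDm^{1/4}. \tag{7}$$

Now draw $u$ uniformly among the words of a central length $j$. Put $Y=\log(q^jP_1(u))$ and $\pi=\pi_u(i)$, so that $a_j=E[e^Y\pi]$ and $b_j=E\pi$. The variable $Y$ is a sum of $j$ i.i.d. terms bounded by $\epsilon$, with mean $-(1+o(1))D$ and variance $(2+o(1))D$. By Hoeffding's lemma and Lemma 3, Lemma 2(a) applies with $\delta=C(\sqrt D+i^{-1/2})$. It gives

$$\phi(a_j,b_j)\le(a_j-b_j)^2/b_j\le Cs(s+1/i)/\Gamma(x). \tag{8}$$

Suppose further that $m/\log m\le i<m'$ and that $x$ stays in a compact subset of $(0,\infty)$. Then $j\sim\log_qn$ and $i\ge n^{2/3}\ge1/D$. By the central limit theorem Lemma 2(b) applies, uniformly in this range. The remaining $i$ and $j$ are controlled by (8). The double sum in (7) therefore equals

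$$s^2\int_0^m\sum_j\psi_{s_0}(tq^{-j})\,dt+o(s^2m)+O(s\log m).$$

By (4) the first term is $(1+o(1))K_n\asymp s^2m$. Since $D\ge n^{-2/3}$, both $s\log m$ and $Dm^{1/4}$ are $o(s^2m)$. ∎

## Appendix C. Proof of Theorem 1(b)

**Lemma 5.** *Let $K_n\to\infty$ and $0<\eta<1$. Along a subsequence there are $c>0$ and statistics $S$ such that*
$$P_1\Big(\max_{M\le M_n}S_M\le(1-\eta)K_n\Big)\le e^{-cK_n}.$$
*Here $S=S^*$, or $S=S^{2^{-r}f_k}$ with $k$ fixed and $r\le C\log(2+1/D)$.*

*Proof.* By Proposition 1(c), $n\to\infty$ and eventually $n\ge D^{-3/2}$. Assume $s\to s_0$, and fix $\eta'>0$ small compared with $\eta$. Constants in this proof may depend on these choices.

*Case $s_0=\infty$.* Here $K_n\sim nD$ and $m=o(nD)$. We use a counting argument of the kind in [13]. Let $\widetilde P=(1-\eta')P_1+\eta'P_0$. The words with $\widetilde P(w)\ge z$ form a finite tree. Its frontier is at least as numerous, has total probability one, and consists of words of probability at least $z\eta'/q$. So the tree has at most $q/(\eta'z)$ words.

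Consequently the product of the probabilities of $M$ distinct words is at most $(q/\eta')^M/M!$. The unfinished phrase has length at most $M_n\le m'$. Hence

$$S^*_{M_n}\ge\sum_{l\le n}\zeta_l-Cm,\qquad\zeta_l=\log(q\widetilde P(X_l)).$$

Concavity gives $E_1\zeta_l\ge(1-\eta')D$, and Pinsker's inequality gives $|\zeta_l|\le C\sqrt D$. By Hoeffding's inequality,

$$P_1\Big(\sum_{l\le n}\zeta_l\le(1-2\eta')nD\Big)\le e^{-cnD}. \tag{9}$$

This proves the lemma in this case.

*Case $s_0<\infty$.* Let $M=\lfloor(1-\eta')m\rfloor$. We bound the mean of $S_M$, its fluctuation, and the time needed to complete $M$ phrases.

Since $\log z\le z-1$, for any admissible $f$,

$$E_1S_M^{sf}\ge s^2\sum_{i<M}\sum_j\Big[\frac{a_j-b_j}sf(x)-b_j\frac{e^{sf(x)}-1-sf(x)}{s^2}\Big].$$

For each $i$ only boundedly many levels contribute. By (8), the terms with $i<m/\log m$ total $O(s+s^2m/\log m+s^{3/2}\sqrt m)=o(s^2m)$.

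For the other $i$, Lemma 2(b) shows that the bracket converges uniformly. Its limit is a concave function of the value $f(x)$ and vanishes at $0$. It attains its maximum $\psi_{s_0}(x)$ at

$$f^*=s_0^{-1}\log(1+s_0h_{s_0}/g_{s_0}),$$

read as $h_0/g$ when $s_0=0$. Let $\chi_R$ be continuous with compact support in $(0,\infty)$, with values in $[0,1]$, and equal to $1$ on $[1/R,R]$. For $f=\chi_Rf^*$ the limit is at least $\chi_R\psi_{s_0}$. Since $\psi_{s_0}\le C/\Gamma$, the cutoff loses at most $C/R$ in the sum over $j$.

Take $r=1$ if $s_0>0$, and $r=\lceil\log_2(1/s)\rceil$ otherwise. Along a subsequence $2^rs\to\tau\in(0,\infty)$. Choose $R$ large. Then choose $k$ so that $f_k/\tau$ is uniformly close to $\chi_Rf^*$, with support in a compact set depending only on $R$. Apply the preceding calculation to $f=2^{-r}f_k/s$, which converges uniformly to $f_k/\tau$. For $S=S^{2^{-r}f_k}$ we obtain, eventually,

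$$E_1S_M\ge(1-\eta/2)K_n. \tag{10}$$

Next, form $S_M^{(l)}$ by dropping the term of phrase $l$ and using the trees $\mathcal T_i^{(l)}$ afterwards, without renumbering $i$. This quantity does not depend on $\xi_l$. It differs from $S_M$ in three ways.

- The dropped term is $O(s)$.
- The normalizer at step $i\ge l$ is $1+\sum_jB_j(i)(e^{sf(x)}-1)$, and it is bounded below. Only levels with $q^j\asymp i$ contribute, and each $B_j$ changes by at most $q^{1-j}$. Its logarithm therefore changes by $O(s/i)$.
- By Lemma 4(a), the two phrase lengths differ only when the extra leaf descends from some level $j$ to $j+1$. This happens at most once for each $j$. It changes the sum by $O(s)$, and only if $q^j\asymp i$ for some $i\in[l,M]$. There are $O(\log(eM/l))$ such levels.

Changing $\xi_l$ thus changes $S_M$ by at most $Cs\log(eM/l)$. The squares of these bounds sum to $O(s^2m)=O(K_n)$. By (10) and the bounded differences inequality [24],

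$$P_1(S_M\le(1-\eta)K_n)\le e^{-cK_n}.$$

Finally, let $p_*=\max_aP_1(a)\le2/3$ and $j_0=\lceil\log m/\log(1/p_*)\rceil\sim\log_qn$. For $i\le M$ the dictionary has at most $m$ words of each length, so

$$P_1(d_i>j_0+z\mid\mathcal T_{i-1})\le mp_*^{j_0+z}\le(2/3)^z,\qquad z=0,1,\ldots$$

Hence $E_1[e^{(d_i-j_0)/4}\mid\mathcal T_{i-1}]\le C$, and eventually

$$P_1(M_n<M)\le C^Me^{-(n-Mj_0)/4}\le e^{-\eta'n/8}.$$

As $K_n\le n\log q$, the lemma follows. ∎

Let $\mathcal E=\{\max_{M\le M_n}S_M>(1-\eta)K_n\}$, an event determined by $L_1,\ldots,L_n$. The maximal inequality for nonnegative supermartingales gives $P_0(\mathcal E)\le e^{-(1-\eta)K_n}$. By a change of measure,

$$P_1(\ell_n\le(1-2\eta)K_n)\le P_1(\mathcal E^c)+e^{-\eta K_n}\to0.$$

Every subsequence has a further subsequence on which this holds, so $(1-\ell_n/K_n)^+\to0$ in probability. The convergence is also in mean, because $P_1(\ell_n<-z)\le e^{-z}$ implies $E_1[\ell_n^-]\le1$. By part (a),

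$$E_1|\ell_n/K_n-1|=I_n/K_n-1+2E_1(1-\ell_n/K_n)^+\le o(1).$$

This proves part (b). ∎

## Appendix D. Proofs of Theorems 2 and 3

We first make Lemma 5 uniform. For each $\eta\in(0,1)$ there is $c_\eta>0$ such that

$$P_1\Big(\max_{n'\le n}W_{n'}\le(1-\eta)K_n\Big)\le e^{-c_\eta K_n}\quad\text{whenever }K_n\ge\kappa(D)/c_\eta. \tag{11}$$

If not, take counterexamples for $c_\eta=1,1/2,1/3,\ldots$. Along them $K_n/\kappa(D)\to\infty$. Apply Lemma 5 with $\eta/2$. The resulting statistic has mixture weight $e^{-O(\kappa(D))}=e^{-o(K_n)}$. So the probability in (11) is at most $e^{-cK_n}$ along a subsequence, for a fixed $c>0$. This is a contradiction.

*Theorem 2.* The mixture weights sum to one. Under $H_0$ the mixture is therefore a nonnegative supermartingale in the phrase index, starting at one. The maximal inequality gives $P_{FA}\le\alpha$.

If $D\ge\lambda$, then $\kappa(D)\le\kappa(\lambda)$, and Proposition 1(c) gives

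$$K_{N^0}(D)\ge cC_0\big(|\log\alpha|+|\log\beta|+\kappa(\lambda)\big).$$

For large $C_0$, (11) with $\eta=1/2$ yields $P_1(N^1>N^0)\le\beta$. The display also shows that $N^0\ge n^*$. ∎

*Theorem 3(a).* We may assume $\eta<1/2$. Since $n^*\to\infty$, Proposition 1(c) gives $K_{n^*}\sim|\log\alpha|$. For $n=\lfloor(1-\eta)n^*\rfloor$ it also gives $K_n\to\infty$ and $K_n\le(1-2c\eta)|\log\alpha|$. By a change of measure and Theorem 1(b),

$$P_1(\text{decide }H_1,\ N\le n)\le P_1\big(\ell_n>(1-c\eta)|\log\alpha|\big)+\alpha^{c\eta}\to0.$$

*Theorem 3(b).* Part (a) and $N^0\ge n^*$ give $P_1(N\le(1-\eta)n^*)\to0$. For $n=\lfloor(1+\eta)n^*\rfloor$ we have $K_n\ge(1+c\eta)|\log\alpha|$, so (11) gives $P_1(N^1>n)\to0$. Thus $N/n^*\to1$ in probability.

For integers $z\ge1$, Proposition 1(c) gives $K_{zn^*}\ge cz|\log\alpha|$. By (11), $P_1(N>zn^*)\le e^{-cz}$ for all $z$ above a constant. Every power of $N/n^*$ is therefore uniformly integrable, and the moments converge. ∎

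## Appendix E. Proof of Theorem 4

Suppose $K_n^{tot}\to\infty$. Along a subsequence each $K_n(D_l)$ either tends to infinity or stays bounded. In the first case Theorem 1(b) applies to node $l$. In the second case the information at that node is bounded, by Theorem 1(a) and the monotonicity of $I_n$ in $n$. Its log likelihood ratio is then bounded in $L^1$, since $E_1|\ell_n|\le I_n+2$.

The total log likelihood ratio divided by $K_n^{tot}$ thus tends to one in probability. The ratio bounds of Proposition 1(c) pass to sums, so the proof of Theorem 3(a) applies unchanged.

Under $H_0$ the variables $\sup_nW_{n,l}$ are independent, and each is stochastically dominated by an exponential variable of mean one. Hence $P_0(N_d<\infty)\le\alpha$. Also $\gamma\sim|\log\alpha|$.

Now suppose $K_n^{tot}/\kappa(\max_lD_l)$ is large. A node with $K_n(D_l)\ge\eta K_n^{tot}$ has $D_l\ge c\eta\max_{l'}D_{l'}$, so (11) applies to it. Every other node contributes at least $W_{0,l}=0$. The fusion statistic at time $n$ therefore exceeds $(1-(L+1)\eta)K_n^{tot}$, except with probability at most $Le^{-c_\eta\eta K_n^{tot}}$. The proof of Theorem 3(b) now gives the convergence of moments. ∎
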